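# EXACT CONDITIONS FOR THE EXISTENCE AND LIKELIHOOD RATIO ESTIMATION OF DERIVATIVES IN THE M/G/c QUEUE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Let $\alpha(\lambda)$ be the mean stationary waiting time in a first-come first-served M/G/$c$ queue with $c\ge2$ servers and arrival rate $\lambda$. The service time $S$ has mean one and finite variance. For each $m$, we give a necessary and sufficient condition for $\alpha$ to have $m$ continuous derivatives on the stability interval $(0,c)$. For $m=1$ nothing more is needed. For even $m$ the condition is $ES^{(m+3)/2}<\infty$, and for odd $m\ge3$ it is $P(S>u)=o(u^{-(m+3)/2})$. When it fails, there is no derivative of order $m$ at $\lambda=c-1$. In particular, $\alpha$ is infinitely differentiable if and only if all moments of $S$ are finite.

We also construct an unbiased likelihood ratio estimator of $\alpha'$, started from a stationary state, that has finite variance with no further assumption on $S$. For $c-1<\lambda<c$, its expected run length can be made finite as well. At those loads the regenerative likelihood ratio estimator has no mean unless $ES^{5/2}<\infty$, and no finite variance unless $ES^5<\infty$.

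( DERIVATIVE ESTIMATION, LIKELIHOOD RATIO, MULTISERVER QUEUE, HEAVY TAILS )

# 1. Introduction

L'Ecuyer (1995) gives sufficient conditions for a likelihood ratio (LR) derivative estimator to be unbiased and to have finite moments. He verifies them for single-server queues, using an exponential moment of the busy cycle when the horizon is random, and observes that necessary and sufficient conditions are hard to check. One would like to read from the input distributions whether a derivative exists and whether it can be estimated with finite variance. This paper does so for the mean wait in the M/G/$c$ queue, for which no general formula is available.

There are $c\ge2$ identical servers, service is first-come first-served, and arrivals are Poisson with rate $\lambda\in(0,c)$. The service times are i.i.d. copies of $S>0$. Throughout,

$$ES=1,\qquad \mu_2=ES^2<\infty,\qquad \bar F(u)=P(S>u),\qquad k=c-1 .$$

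For $k<\lambda<c$, a finite $\mu_2$ is necessary for the mean wait $\alpha(\lambda)$ to be finite (Foss and Korshunov 2012). With service times $\theta S$ the mean wait is $\theta\alpha(\lambda\theta)$, so our results also cover derivatives with respect to the mean service time.

With one server, the Pollaczek–Khinchine formula shows that $\alpha$ is analytic on $(0,1)$ for every such $S$. We show that with two or more servers, the number of derivatives is determined by the tail of $S$. The obstruction lies at $\lambda=k$, inside the stability interval. While one server is held by a job of length $u$, the other $k$ servers are critically loaded. Their idle time is of order $u^{1/2}$, and it reacts to changes of order $u^{-1/2}$ in $\lambda$.

Earlier work on differentiability gives sufficient conditions. See Reiman and Weiss (1989), Zazanis (1992) and Baccelli, Hasenfuss and Schmidt (1999) for Poisson-driven systems. Glynn and L'Ecuyer (1995) and Wang and Rhee (2026) construct steady-state derivative estimators under geometric ergodicity or drift conditions. Rhee and Glynn (2023) dispense with geometric ergodicity by means of Lyapunov conditions, and treat a heavy-tailed single-server queue. Integer loads are known to be thresholds for the moments and the tail of the multiserver wait (Scheller-Wolf and Sigman 1997, Foss and Korshunov 2012). Blanchet and Murthy (2015) analyze that tail at the critical load for two servers. We know of no earlier necessary condition for the smoothness of $\alpha$.

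Three of our tools are borrowed. Working under a worst-case input comes from Assumption A1′ of L'Ecuyer (1995). Differentiating by thinning arrivals goes back to Brémaud and Vázquez-Abad (1992). The two workload identities behind Lemma 2 are standard; see Brumelle (1971) and Scully, Grosof and Harchol-Balter (2020).

The condition is stated in §2. In §3 we split $\alpha$ into an explicit part and a remainder, and in §4 we prove the main theorem. In §5 we give the estimator, compare it with the regenerative one, and work out an example.

# 2. A Necessary and Sufficient Condition

**ASSUMPTION M($m$).** For $m=1$, there is no requirement beyond $\mu_2<\infty$. For even $m$, $ES^{(m+3)/2}<\infty$. For odd $m\ge3$, $u^{(m+3)/2}\bar F(u)\to0$ as $u\to\infty$. ■

**THEOREM 1.** *Let $c\ge2$ and $\mu_2<\infty$. For each integer $m\ge1$, the following are equivalent:*

*(a) M($m$) holds;*

*(b) $\alpha$ is $m$ times continuously differentiable on $(0,c)$;*

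*(c) $\alpha$ is $m$ times differentiable at $\lambda=c-1$.*

*Moreover, if $m\ge2$ and $ES^{(m+2)/2}<\infty$, then $\alpha$ is $m$ times continuously differentiable on $(0,c)\setminus\{c-1\}$.*

For instance, suppose that $S$ has finite variance but $ES^{5/2}=\infty$. Then $\alpha'$ is continuous on $(0,c)$, and $\alpha''$ exists at every load except $c-1$.

# 3. A Representation Built on a Worst-Case Queue

## 3.1. The Dominating Queue

Recall the ordered vector of server workloads of Kiefer and Wolfowitz (1955). Each component decreases at unit rate until it reaches zero, and an arrival adds its service time to the smallest component. The recursion is monotone in the initial vector and in the service times. Raising all initial components by $x$ raises later components by at most $x$.

Fix $b\in(0,c)$ and a compact interval $\Lambda\subset(0,b)$. Constants $C$ may depend on $c$, $b$, $\Lambda$, the law of $S$, and the order of the derivative or moment considered. They never depend on $\lambda\in\Lambda$ or on the variables $u,s,\delta$ used below.

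Let *potential customers* arrive on the whole time axis at Poisson rate $b$, with i.i.d. service times. The *dominating queue* serves all of them and is stationary. Each potential customer has an independent uniform mark, and is *kept* if the mark is at most $\lambda/b$. Deleting a customer amounts to setting its service time to zero. Hence the queue of kept customers, which has arrival rate $\lambda$, is empty whenever the dominating queue is.

Let $-A$ be the start of the dominating busy period in progress at time 0, with $A=0$ if there is none. Running the kept customers from an empty system at time $-A$ gives the stationary queue at rate $\lambda$. Let $\bar V$ be the total work in the dominating queue at time 0, let $N_0$ be the number of potential arrivals in $[-A,0]$, and put

$$L=1+N_0+\bar V .$$

Let $\mathcal D$ be the sigma field of all potential arrival times and service times, and $\mathcal P$ its part up to time 0. Neither includes the marks. Let $\bar X(t)$ be the total, and $S^*(t)$ the largest, of the service times of potential customers arriving in $(0,t]$. Let $X(t)$ be the total over the kept ones.

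The next lemma is of a classical type (see Thorisson 1985). It holds, with the same proof, for any number of servers exceeding $b$.

**LEMMA 1.** *Let $p\ge2$ and $ES^p<\infty$. From any state with total work at most $x$, the time for the dominating queue to empty has $L^p$ norm at most $C(1+x)$. Also, $EL^{p-1}<\infty$.*

PROOF. Let $D(t)=\sup_{s\le t}|\bar X(s)-bs|$. Then $S^*(t)\le2D(t)$, and $\|D(t)\|_p=o(t)$ by the law of large numbers in $L^p$ and Doob's inequality.

Let $s$ be the last time before $t$ at which a server is idle, or 0 if there is none. Nobody waits while a server is idle, and the initial work is finished by time $x$. So the total work satisfies

$$V(t)\le x1_{\{s\le x\}}+kS^*(t)+2D(t)-(c-b)(t-s).$$

With $B=1+1/(c-b)$, this gives $V(Bx)\le2cD(Bx)$. Choose $x_0>0$ such that $EV(Bx)^p\le x^p/2$ for $x\ge x_0$.

Run the queue in stages. A stage that starts with work $y$ lasts $B\max(y,x_0)$. If $y<x_0$, the queue empties during the stage with probability at least $q=e^{-bx_0}$. Assign the value $y^p+x_0^p/q$ to the state at the start of a stage, or zero if the queue has already emptied. In both cases $y\ge x_0$ and $y<x_0$, the expected value contracts over the stage by a fixed factor less than one. Summing the stage lengths by Minkowski's inequality proves the first claim.

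The busy period $\tau$ therefore has a finite $p$-th moment. So does its number $N$ of customers, because $N\le1+2b\tau+\sup_t(\bar N(t)-2bt)$, where $\bar N$ counts potential arrivals. The regenerative cycle formula gives $EL^{p-1}\le1+CE[\tau(1+N+c\tau)^{p-1}]<\infty$. ■

In particular, $EL<\infty$ always.

## 3.2. A Customer Who Never Leaves

Insert an extra customer with infinite service time into the stationary rate-$\lambda$ queue at time 0. Let $W$ be its wait. Let $J(t)$ be the total idle time of the other $k$ servers during $[0,t]$, and define

$$Y(u)=J(W+u),\qquad f(\lambda)=\int_0^\infty\bar F(u)\,E_\lambda Y(u)\,du .$$

No server is idle before time $W$, so $0\le Y(u)\le ku$.

**LEMMA 2.** *For $0<\lambda<c$,*

$$\alpha(\lambda)=\frac{f(\lambda)+(\lambda-k)\mu_2/2}{c-\lambda}.\tag{1}$$

PROOF. Let $V$ be the total work and $I$ the number of idle servers. Suppose that customer $i$ has wait $W_i$ and service time $S_i$, and finds work $V_i$. Over a regenerative cycle,

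$$\int V\,dt=\sum_i(W_iS_i+S_i^2/2),\qquad 2\int V(c-I)\,dt=\sum_i(2V_iS_i+S_i^2).$$

The second identity says that $V^2$ returns to zero. All terms are integrable by Lemma 1, since $\int V\,dt\le c\tau^2$. As Poisson arrivals see time averages,

$$EV=\lambda\alpha+\lambda\mu_2/2,\qquad (c-\lambda)EV=E[VI]+\lambda\mu_2/2 .$$

When $I>0$, $V$ is the sum of the residual times of the jobs in service. Until a given job ends, the other servers behave as if it were infinite. A typical job thus contributes $\int_0^S(S-u)\,dY(u)=\int_0^SY(u)\,du$ to $\int VI\,dt$, with $S$ independent of $Y$. Hence $E[VI]=\lambda f(\lambda)$, and (1) follows. ■

We compare $Y(u)$ with $z(u)=\sup_{s\le u}(ks-X(s))$, which does not involve the past.

**LEMMA 3.** *Let $\tilde V(t)$ be the total workload of the other $k$ servers. Then*

$$z(t)-\tilde V(0)\le J(t)\le z(t)+kS^*(t),\tag{2}$$

$$|Y(u)-z(u)|\le k\min(u,L)+kS^*(u).\tag{3}$$

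PROOF. Work balance gives

$$J(t)=kt-X(t)-\tilde V(0)+\tilde V(t).\tag{4}$$

Since $J$ is nondecreasing and $\tilde V\ge0$, the lower bound in (2) follows. If $J$ increases at a time $s\le t$, nobody is waiting then, so $\tilde V(s)\le\tilde V(0)+kS^*(t)$. This gives the upper bound. For (3), use $0\le Y(u)-J(u)\le kW$ and $W+\tilde V(0)\le L$, and note that $Y(u)$ and $z(u)$ both lie in $[0,ku]$. ■

The Spitzer–Takács identity for the maximum (Takács 1967) states that

$$E_\lambda z(u)=\int_0^u g(s,\lambda)\,\frac{ds}{s},\qquad g(s,\lambda)=E_\lambda(ks-X(s))^+ .$$

With $F_2(s)=E(S-s)^+$, we can therefore write $f=\Phi+R$, where

$$\Phi(\lambda)=\int_0^\infty F_2(s)g(s,\lambda)\frac{ds}{s},\qquad R(\lambda)=\int_0^\infty\bar F(u)E_\lambda[Y(u)-z(u)]\,du .\tag{5}$$

## 3.3. Likelihood Ratios and the Remainder

Given $\mathcal D$, the variables $Y(u)$, $z(u)$ and $X(u)$ depend only on which of the $n=n(u)$ potential customers in $[-A,\bar V+u]$ are kept. Given $\mathcal P$, $n-N_0$ is Poisson with mean $b(\bar V+u)$. Hence

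$$E[n^q\mid\mathcal P]\le C(L+u)^q\qquad\text{for each }q>0.\tag{6}$$

For each of these customers, let $d_i=1/\lambda$ if it is kept and $d_i=-1/(b-\lambda)$ otherwise. Given $\mathcal D$, these scores are independent and centered, with variance $1/(\lambda(b-\lambda))$. Put

$$H_m=m!\sum_{i_1<\dots<i_m}d_{i_1}\cdots d_{i_m}.$$

For any function $\xi$ of $\mathcal D$ and the kept set, $E_\lambda[\xi\mid\mathcal D]$ is a polynomial in $\lambda$. The products in $H_m$ are orthogonal, so

$$\partial_\lambda^mE_\lambda[\xi\mid\mathcal D]=E_\lambda[\xi H_m\mid\mathcal D],\qquad \big|\partial_\lambda^mE_\lambda[\xi\mid\mathcal D]\big|\le Cn^{m/2}E_\lambda[\xi^2\mid\mathcal D]^{1/2}.\tag{7}$$

Let $e(u)=\|S^*(u)\|_2$. The bound $e(u)^2\le x^2+buE[S^2;S>x]$, valid for every $x\ge0$, shows that $e(u)\le C\sqrt u$ and $e(u)=o(\sqrt u)$. Likewise, $e(u)\le Cu^{1/p}$ if $ES^p<\infty$ with $p\ge2$.

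The necessity proof uses central differences at $k$. When they appear, $k$ is interior to $\Lambda$, $j\ge2$ is even, and $\delta\in(0,1)$ is small. Define

$$\Delta_\delta^jf=\sum_{i=0}^j(-1)^i\binom ji f\big(k+(j/2-i)\delta\big),\qquad \kappa(x)=\min(1,\delta^2x)^{j/2},$$

$$Q(\delta)=\int_0^\infty\bar F(u)\sqrt u\,\min\{\delta\sqrt u,(\delta\sqrt u)^j\}\,du .$$

**LEMMA 4.** *(a) If $EL^{m/2}<\infty$ and $\int_0^\infty\bar F(u)(1+e(u))u^{m/2}du<\infty$, then $R\in C^m(\Lambda)$, and it can be differentiated under the integral and the expectation.*

*(b) For each $\varepsilon>0$, there is a $C_\varepsilon$ such that $|\Delta_\delta^jR|\le\varepsilon Q(\delta)+C_\varepsilon E\kappa(L)$.*

PROOF. Let $\varrho(\lambda)=E_\lambda[Y(u)-z(u)\mid\mathcal D]$. Apply (3) and (7), and then the Cauchy–Schwarz inequality given $\mathcal P$, with (6). Since $S^*(u)$ is independent of $\mathcal P$, for $0\le i\le m$ we get

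$$E\sup_\Lambda|\varrho^{(i)}|\le CE\big[(\min(u,L)+e(u))(L+u)^{m/2}\big]\le C\big[(1+e(u))u^{m/2}+(1+u)EL^{m/2}\big].\tag{8}$$

Dominated convergence proves (a).

Bounding $\Delta_\delta^j\varrho$ through either $\varrho$ or $\varrho^{(j)}$ gives

$$|\Delta_\delta^j\varrho|\le C(\min(u,L)+S^*(u))\,\kappa(n).$$

We have $\kappa(n)\le(1+n/(L+u))^{j/2}\kappa(L+u)$ and $\kappa(L+u)\le C(\kappa(L)+\kappa(u))$. The argument for (8) therefore yields

$$E|\Delta_\delta^j\varrho|\le C\big[(1+e(u))\kappa(u)+(1+u)E\kappa(L)\big].$$

Integrate against $\bar F(u)\,du$. Since $1+e(u)=o(\sqrt u)$ and $\kappa(u)\le\min\{\delta\sqrt u,(\delta\sqrt u)^j\}$, the first term contributes at most $\varepsilon Q(\delta)+C_\varepsilon\delta^j$. Finally, $\delta^j\le\kappa(L)$. ■

## 3.4. The Explicit Part

Let $\nu_\lambda$ be the centered normal density with variance $\lambda\mu_2$.

**LEMMA 5.** *(a) For $m\ge1$ and $s>0$, $|\partial_\lambda^mg(s,\lambda)|\le Cs^{(m+1)/2}$.*

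*(b) For $m\ge2$, uniformly over $\Lambda$ as $s\to\infty$,*

$$\partial_\lambda^mg(s,\lambda)=s^{(m+1)/2}\big[\nu_\lambda^{(m-2)}((\lambda-k)\sqrt s)+o(1)\big].$$

*If $ES^{5/2}<\infty$, the error is $O(s^{-\eta})$ for some $\eta>0$.*

*(c) There is a $c_1>0$ such that $(-1)^{j/2-1}\Delta_\delta^j\Phi\ge c_1Q(\delta)-C\delta^j$.*

PROOF. For $m=1$, the derivative is $s$ times the expected effect of one more arrival, and that effect is at most $ES=1$ in absolute value.

For $m\ge2$, use

$$x^+=\frac x2+\frac1{2\pi}\int_{\mathbb R}\frac{1-\cos tx}{t^2}\,dt .\tag{9}$$

Let $\varphi=E\exp(ivS/\sqrt s)$. Taking expectations in (9), differentiating, and substituting $t=v/\sqrt s$ gives

$$\frac{\partial_\lambda^mg(s,\lambda)}{s^{(m+1)/2}}=-\frac1{2\pi}\int_{\mathbb R}\big[\sqrt s(\varphi-1)\big]^m e^{s\lambda(\varphi-1-iv/\sqrt s)}\,e^{i(\lambda-k)\sqrt s\,v}\,\frac{dv}{v^2}.$$

We have $\sqrt s|\varphi-1|\le|v|$ and $|\varphi-1|^2\le2(1-\operatorname{Re}\varphi)$. So the integrand is bounded by $\min(|v|^{m-2},Cv^{-2})$, which proves (a).

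The product of the first two factors tends to $(iv)^me^{-\lambda\mu_2v^2/2}$, uniformly in $\lambda$. Dominated convergence and Fourier inversion give the expansion in (b). If $ES^{5/2}<\infty$, Taylor's formula bounds the error in the integrand by $C(|v|^{m-1}s^{-1/2}+|v|^{m+1/2}s^{-1/4})$. Use this for $|v|\le s^\eta$ and the bound $Cv^{-2}$ elsewhere, with $\eta=1/(4m+10)$. This gives the rate.

For (c), put $y=\delta\sqrt s$. We claim that for some $s_0$ and $c_2>0$, and all $s\ge s_0$,

$$(-1)^{j/2-1}\Delta_\delta^jg(s,\cdot)\ge c_2\sqrt s\,\min(y,y^j).\tag{10}$$

First, $|g(s,\lambda)-(k-\lambda)^+s|\le C\sqrt s$. By (9), the left side of (10) is therefore

$$\sqrt s\,[\gamma_jy+O(1)],\qquad \gamma_j=\frac1{2\pi}\int_{\mathbb R}\frac{(2\sin(v/2))^j}{v^2}\,dv>0 .\tag{11}$$

This proves (10) for $y\ge y_0$, where $y_0$ is a large constant.

Now let $y\le y_0$, and let $\Theta$ be a sum of $j$ independent uniform variables on $[-1/2,1/2]$. Then $\Delta_\delta^jg=\delta^jE[\partial_\lambda^jg(s,k+\delta\Theta)]$. By (b), uniformly in $y\le y_0$ as $s\to\infty$, the left side of (10) is

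$$\sqrt s\,y^j\left[\frac1{2\pi}\int_{\mathbb R}v^{j-2}e^{-k\mu_2v^2/2}\Big(\frac{\sin(yv/2)}{yv/2}\Big)^jdv+o(1)\right].\tag{12}$$

The integral is positive and continuous on $[0,y_0]$, so (10) holds.

Finally, write $\Phi(\lambda)=\int_0^\infty\bar F(u)\int_0^ug(s,\lambda)s^{-1}ds\,du$. By (a), the range $s\le s_0$ contributes $O(\delta^j)$ to the difference. By (10), the rest has constant sign. Keeping only $u\ge2s_0$ and $u/2\le s\le u$ gives (c), since the range $u<2s_0$ contributes $O(\delta^j)$ to $Q(\delta)$. ■

# 4. Proof of Theorem 1

By (1), it suffices to work with $f$. Every compact interval in $(0,c)$ can serve as $\Lambda$ for a suitable $b$. Clearly (b) implies (c).

## 4.1. Sufficiency

Assume M($m$), and suppose first that $m=1$ or $m$ is even. Then $ES^{(m+3)/2}<\infty$. Lemma 1 and the bound $e(u)\le C\sqrt u$ verify the hypotheses of Lemma 4(a), so $R\in C^m$. Also, $\int F_2(s)s^{(m-1)/2}ds$ is a constant multiple of $ES^{(m+3)/2}$. So $\Phi\in C^m$, by Lemma 5(a) and dominated convergence.

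Suppose now that $m\ge3$ is odd. All moments of $S$ of order below $(m+3)/2$ are finite. In particular, $EL^{m/2}<\infty$ and $e(u)\le Cu^{2/5}$, so Lemma 4(a) applies again. As before, $\Phi\in C^{m-1}$. For the last derivative, Lemma 5(b) gives, for $T\ge1$,

$$\int_T^\infty F_2(s)|\partial_\lambda^mg|\frac{ds}s\le\sup_{s\ge T}\big[s^{(m+1)/2}F_2(s)\big]\int_1^\infty\Big(\big|\nu_\lambda^{(m-2)}((\lambda-k)\sqrt s)\big|+Cs^{-\eta}\Big)\frac{ds}s .$$

The supremum tends to zero as $T\to\infty$, by M($m$). The last integral is bounded over $\Lambda$, because $\nu_\lambda^{(m-2)}$ is odd and so $\int_0^\infty|\nu_\lambda^{(m-2)}(x)|\,dx/x\le C$. The differentiated integral thus converges uniformly, and $\Phi\in C^m$.

This proves that (a) implies (b). It also shows that, under M($m$), the interchange

$$f^{(m)}(\lambda)=\int_0^\infty\bar F(u)\,E_\lambda[Y(u)H_m]\,du\tag{13}$$

is valid at every $\lambda\in(0,b)$.

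## 4.2. Necessity

Assume (c), with $m\ge2$. Let $j=m$ if $m$ is even and $j=m+1$ if $m$ is odd. By Taylor's theorem, $\Delta_\delta^jf$ is $O(\delta^m)$ in the first case and $o(\delta^m)$ in the second. Lemma 5(c) and Lemma 4(b), with $\varepsilon=c_1/2$, give

$$Q(\delta)\le C\,|\Delta_\delta^jf|+C\,E\kappa(L).\tag{14}$$

We need two more bounds. If $ES^p<\infty$ with $p\ge2$, Lemma 1 gives

$$E\kappa(L)\le C\delta^{\min(j,\,2p-2)}.\tag{15}$$

Restricting the integral that defines $Q$ to $[u/2,u]$ gives

$$u^{3/2}\bar F(u)\le CQ(u^{-1/2}).\tag{16}$$

Suppose that $ES^p<\infty$ for some $p$ with $2\le p\le(m+2)/2$. Then (14–16) imply $\bar F(u)=O(u^{-p-1/2})$, and hence $ES^{p+1/4}<\infty$. Starting from $p=2$, finitely many such steps give $ES^p<\infty$ for some $p>(m+2)/2$.

If $m$ is even, (14) and (15) now give $Q(\delta)=O(\delta^m)$. Since

$$\delta^{-m}Q(\delta)\ge\int_0^{\delta^{-2}}\bar F(u)u^{(m+1)/2}du,$$

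we obtain $ES^{(m+3)/2}<\infty$. If $m$ is odd, they give $Q(\delta)=o(\delta^m)$, and (16) yields $\bar F(u)=o(u^{-(m+3)/2})$. Thus (c) implies (a).

## 4.3. Loads Other Than $c-1$

Let $m\ge2$ and $ES^{(m+2)/2}<\infty$, so that $EL^{m/2}<\infty$. It suffices to find a variable $\xi$, whose mean differs from that of $Y(u)$ by $u$ times an affine function of $\lambda$, such that

$$E\sup_\Lambda\big|\partial_\lambda^iE_\lambda[\xi\mid\mathcal D]\big|\le C(1+u)^{m/2},\qquad 0\le i\le m.\tag{17}$$

*Case $\Lambda\subset(k,c)$.* Take $\xi=Y(u)$. Let $\lambda_0=\min\Lambda$, and choose $d$ with $\lambda_0E\min(S,d)>k$. Let $X_d$ be the input kept at rate $\lambda_0$, with service times truncated at $d$. Deleting the initial work, deleting customers and shortening jobs can only increase $J$. By (2), for all $u$ and all $\lambda\in\Lambda$,

$$Y(u)\le Y^*:=\sup_{s\ge0}(ks-X_d(s))+kd .\tag{18}$$

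The process in the supremum has negative drift and no upward jumps, so $Y^*$ has an exponential tail. It is also independent of $\mathcal P$. Now (17) follows from (6), (7) and the Cauchy–Schwarz inequality given $\mathcal P$.

*Case $\Lambda\subset(0,k)$.* Choose $b<k$, and take $\xi=Y(u)-ku+X(u)$. By (4),

$$\xi=Y(u)-J(u)+\tilde V(u)-\tilde V(0).$$

Let $V^0(u)$ be the work at time $u$ in a $k$-server queue that starts empty at time 0 and receives all potential customers. By monotonicity and Lemma 1, $\sup_uEV^0(u)<\infty$. We have $\tilde V(u)\le V^0(u)+kL$ and $-ku\le\tilde V(u)-\tilde V(0)\le\bar X(u)$. Hence

$$|\xi|\le\Xi:=C\min(u,L)+\min(\bar X(u),kL)+V^0(u).$$

The variable $\Xi$ is $\mathcal D$-measurable. It satisfies $E[\Xi\mid\mathcal P]\le C(1+\min(u,L))$ and $E[\Xi^2\mid\mathcal P]\le C(1+u)^2$. Given $\mathcal P$, the event $\{n>(1+2b)(L+u)\}$ has probability exponentially small in $L+u$. Splitting on this event, we get

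$$E[\Xi n^{m/2}]\le CE\big[(1+\min(u,L))(L+u)^{m/2}\big]\le C(1+u)^{m/2}.$$

With (7), this gives (17) and completes the proof of Theorem 1. ■

# 5. Derivative Estimators and an Example

## 5.1. An Unbiased Estimator with Finite Variance

For $r\in\{0,1/2,1\}$, let $m_r=\int_0^\infty\bar F(u)(1+u)^rdu$, which is finite. Generate $U$, independently of everything else, with density $\bar F(u)(1+u)^r/m_r$. Simulate $Y(U)$ as in §3.2, and compute the score $H_1$ of the $n(U)$ marks. Define

$$\psi_0=\frac{m_rY(U)}{(1+U)^r},\qquad \psi_1=\frac{m_r\,[Y(U)-(k-\lambda)^+U]\,H_1}{(1+U)^r},$$

$$\psi=\frac{\psi_1+\mu_2/2}{c-\lambda}+\frac{\psi_0+(\lambda-k)\mu_2/2}{(c-\lambda)^2}.$$

The same potential customers and marks can be used for every $\lambda<b$. A run starts from a stationary busy period of the dominating queue, for which exact sampling methods exist (Connor and Kendall 2015). We measure run length by $n(U)$, which does not count the overhead of that sampler.

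**THEOREM 2.** *Let $\mu_2<\infty$. In each of the following cases, $E_\lambda\psi=\alpha'(\lambda)$ on $\Lambda$ and the variance of $\psi$ is bounded over $\Lambda$:*

*(a) $r=1$;*

*(b) $r=0$ and $\Lambda\subset(c-1,b)$;*

*(c) $r=1/2$ and $ES^{5/2}<\infty$.*

*In cases (b) and (c), the expected run length is finite.*

PROOF. We first show that

$$E\big[(Y(u)-(k-\lambda)^+u)^2H_1^2\big]\le C(1+u)^2.\tag{19}$$

By (3),

$$|Y(u)-(k-\lambda)^+u|\le k\min(u,L)+kS^*(u)+\sup_{s\le u}|X(s)-\lambda s| .$$

Condition on $\mathcal P$, the marks and all arrival times. This fixes $H_1$ and leaves the future service times i.i.d. By Doob's inequality, the last two terms have conditional second moment at most $C\Gamma$, where

$$\Gamma=\bar N(u)+\sup_{s\le u}|N_\lambda(s)-\lambda s|^2$$

and $\bar N$, $N_\lambda$ count the potential and the kept arrivals after time 0.

The variable $\Gamma$ is independent of $\mathcal P$, and $\|\Gamma\|_2\le C(1+u)$. Also, $E[H_1^4\mid\mathcal P]\le C(L+u)^2$ by (6). Given $\mathcal P$, the expectation in (19) is therefore at most

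$$C\big(\min(u,L)^2+1+u\big)(L+u)\le C(1+u)^2L .$$

Since $EL<\infty$, (19) follows. Together with $Y(u)\le ku$, it gives

$$E[\psi_0^2+\psi_1^2]\le C\int_0^\infty\bar F(u)(1+u)^{2-r}du,$$

which is finite in cases (a) and (c).

In case (b), (18) gives $E[Y(u)^2(1+H_1^2)]\le CE(L+u)$. Then $E[\psi_0^2+\psi_1^2]\le C\int\bar F(u)(1+u)\,du<\infty$.

We have $E\psi_0=f(\lambda)$ by definition. We have $E\psi_1=f'(\lambda)$ by (13), because $H_1$ has mean zero. Differentiating (1) gives $E\psi=\alpha'(\lambda)$. Finally, $En(U)\le C(EL+EU)$, and $EU<\infty$ in cases (b) and (c). ■

In case (a), the run is finite almost surely, but its mean length is infinite if $ES^3=\infty$.

## 5.2. The Regenerative Estimator

Consider a regenerative cycle with $N$ customers and length $\tau_0$, and let $h$ be the sum of their waits. The usual LR estimator of $\partial_\lambda E_\lambda h$, simulated at $\lambda$, is $\psi_{\rm reg}=h\,(N/\lambda-\tau_0)$.

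**PROPOSITION 1.** *Let $c-1<\lambda<c$ and $\ell\ge1$. If $ES^{5\ell/2}=\infty$, then $E_\lambda|\psi_{\rm reg}|^\ell=\infty$.*

PROOF. Condition on the first service time being $T$, and let $T\to\infty$. All $o(T)$ terms below are in probability. Over a period of length $O(T)$, the largest other service time is $o(T)$.

By (2) and (4), the work of the other $k$ servers is $(\lambda-k)t+o(T)$, uniformly for $t\le T$. A customer arriving in $[T/4,T/2]$ cannot start before either the first job ends or that work has been reduced to $o(T)$. It therefore waits at least a fixed multiple of $T$. So for some $c_3>0$, we have $h\ge c_3T^2$ with probability tending to one.

After time $T$, all servers stay busy until the total work is $o(T)$. This happens at time $T+(\lambda-k)T/(c-\lambda)+o(T)$. By Lemma 1, the cycle ends within a further time $o(T)$. Hence $N/T\to\lambda/(c-\lambda)$ in probability.

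The score $N/\lambda-\tau_0$ is a sum of $N$ centered interarrival times. By Anscombe's theorem, its ratio to $\sqrt T$ has a nondegenerate normal limit. So for some $c_4>0$ and all large $T$, we have $|\psi_{\rm reg}|\ge c_4T^{5/2}$ with conditional probability at least $1/2$. Integrating over $T$ proves the claim. ■

The first absolute moment of an LR estimator does not depend on the sampling measure. When $ES^{5/2}=\infty$, Assumption A1(1) of L'Ecuyer (1995) therefore fails for the cycle cost $h$ at these loads, under every sampling measure. Theorem 2(b) still applies.

## 5.3. Pareto Tails

Let $\bar F(u)\sim C_0u^{-a}$ with $a>2$. By Theorem 1, $\alpha\in C^m(0,c)$ if and only if $m<2a-3$.

For $2<a<5/2$, the singularity can be computed. Let $Z$ have density $\nu_k$, and put $\chi(y)=E|Z+y|-E|Z|$. With $j=2$, (11) and (12) show that

$$\Delta_\delta^2g(s,\cdot)=\sqrt s\,\chi(\delta\sqrt s)(1+o(1))$$

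as $s\to\infty$, uniformly in small $\delta$. Since $F_2(s)\sim C_0s^{1-a}/(a-1)$, (5) gives

$$\Delta_\delta^2\Phi\sim\frac{2C_0}{a-1}\,\delta^{2a-3}\int_0^\infty y^{2-2a}\chi(y)\,dy .$$

By Lemma 4(b), $\Delta_\delta^2R=o(\delta^{2a-3})$. Since $f$ is $C^1$, (1) gives $\Delta_\delta^2\alpha=\Delta_\delta^2f+O(\delta^2)$. Integrating by parts twice, with $\chi''=2\nu_k$, we obtain

$$\alpha(k+\delta)-2\alpha(k)+\alpha(k-\delta)\sim\frac{C_0\,E|Z|^{4-2a}}{(a-1)(a-2)(2a-3)}\;\delta^{2a-3}\qquad(\delta\downarrow0).$$

# 6. Conclusion

For the M/G/$c$ mean wait with finite service variance, the existence of derivatives of each order can be decided from the tail of the service time. Whenever a derivative exists on the whole stability interval, the interchange (13) is valid for it. The first derivative always exists, and it has an unbiased LR estimator with finite variance. Higher derivatives can fail at load $c-1$, which has no counterpart with a single server.

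The proofs use Poisson arrivals and identities specific to the mean. We have not shown that the moment condition away from $c-1$ is sharp, and the behavior at the smaller integer loads remains open. So does the question of whether, for $\lambda\le c-1$, finite variance and finite expected run length can both be obtained from $\mu_2<\infty$ alone.
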